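\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ac}{a_{\mathrm{c}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\eig}{eig}

\begin{document}

\title{Ridge or valley: An elementary proof of the Lyapunov criterion for multiclass decision boundaries}
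\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of a classifier can either peak or dip at the place where its prediction changes. For Gaussian classes centered on a regular simplex, Panahi, Nazerian, and Pezeshki proved that the sign of one explicit coefficient decides between these alternatives for the Finite-Time Maximum Lyapunov Exponent (FTMLE). Their proof uses second-order perturbation theory for a matrix eigenvalue. We give a self-contained proof that uses no matrix perturbation theory. Along a normal to the boundary, the unnormalized weights of the two competing classes have constant product. Adding their two terms in the classical secular equation therefore gives a one-line identity, from which the full theorem follows by substitution. The same identity settles the case of a vanishing coefficient for any number of classes: the boundary point is always a strict fourth-order maximum. It also shows that a boundary point which is a local maximum along its normal is the global maximum on that line.
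\end{abstract}

\section{Introduction}\label{sec:introduction}

When only two Gaussian classes with the same spherical covariance compete, the posterior changes fastest on the decision boundary. A third class can reverse this picture locally, even at inputs where it is not the predicted class. The purpose of this note is to obtain the exact condition for that reversal by a short scalar calculation.

The question belongs to the dynamical view of deep networks, in which an input is transported through the layers and the FTMLE records the strongest local stretching. Numerical studies have found ridges of this exponent between class regions, both in feed-forward networks~\cite{Storm} and in neural ordinary differential equations~\cite{WK}. Work on the Fisher information of categories has likewise compared its maxima with class boundaries~\cite{BN}.

Panahi, Nazerian, and Pezeshki~\cite{PNP} developed a theory for these observations. Their central result, Theorem~3.6 of~\cite{PNP}, concerns the probability output for a regular simplex of Gaussian classes. It expands the leading singular value along a boundary normal and shows that the boundary can be a valley as well as a ridge. This is the theorem we reprove. Their binary, logit, and hidden-layer theorems are separate statements, obtained by direct differentiation or estimation, and we do not revisit them.

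The only earlier proof we know is the one in~\cite[Appendix~C]{PNP}. After reducing to the softmax Jacobian, it proves that the top eigenvalue is simple on the boundary, and invokes analytic continuation and symmetry to remove the odd Taylor terms. It then computes three Taylor coefficient matrices and applies the second-order eigenvalue perturbation formula, which requires the explicit solution of a linear system on the orthogonal complement of the eigenvector. The degenerate case is evaluated for three classes, by a further calculation.

A different line of work describes the spectrum of the same matrix exactly. Eigenvalues of a rank-one modification of a diagonal matrix are governed by a scalar \emph{secular equation}~\cite{Golub,BNS}. The softmax Jacobian is such a matrix, and it has been studied in statistics as the multinomial covariance~\cite{Watson,WN}. Its secular equation and eigenvectors also appear in~\cite[Proposition~E.3]{Cell}, and refined interlacing bounds are given in~\cite{Yudin}. We take this tool from that literature and include a short proof of the case we need.

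Our contribution is the observation that, along a boundary normal, the two singular terms of the secular equation combine into the identity~\eqref{eq:key}. One substitution in this identity replaces all of the perturbation steps listed above. The identity also yields two conclusions not contained in~\cite{PNP}: the degenerate case for every number of classes, and a criterion for global maximality along the normal.

Section~\ref{sec:framework} fixes the model, Section~\ref{sec:probability} states the results and checks them in closed form, and Section~\ref{sec:conclusions} concludes. Appendices~\ref{app:reduction} and~\ref{app:main} contain the entire proof of the theorem and rely on none of the cited results. Appendix~\ref{app:consequences} proves the additional consequences.

\section{Mathematical framework}\label{sec:framework}

\textbf{FTMLE at the probability endpoint.}
We keep the setting and notation of~\cite{PNP}. A classifier with $K$ hidden steps, a readout, and a probability link maps $x\in\R^d$ to a probability vector $p_\theta(x)\in\R^C$. For the trained parameter $\theta^\star$, its expansion and FTMLE are
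\[
  \Lambda_p(x)\coloneqq\norm{Dp_{\theta^\star}(x)}_2,
  \qquad
  \lambda_p(x)\coloneqq\frac{1}{K+2}\log\Lambda_p(x).
\]

\begin{definition}[Normal extrema]\label{def:normal}
A boundary point $x_0$ with unit normal $n$ is a \emph{strict normal maximum} (respectively, \emph{minimum}) of $\lambda_p$ when $s\mapsto\lambda_p(x_0+sn)$ has a strict local maximum (respectively, minimum) at $s=0$.
\end{definition}

\noindent
\textbf{The softmax Jacobian.}
At a point where softmax takes the value $p$, its derivative is
\[
  G(p)\coloneqq\diag(p)-pp^\top .
\]
We have $G(p)\mathbf 1=0$. Also, $G(p)$ is positive semidefinite, since $y^\top G(p)y$ is the variance of the entries of $y$ under $p$.

\subsection{Statistical and geometric setting}

Let $X$ be the input, $Y$ its label, and $\eta_k(x)\coloneqq\Pp(Y=k\mid X=x)$ the Bayes posterior.

\begin{assumption}[Population-optimal learning]\label{ass:learning}
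The map $p_{\theta^\star}$ is $C^1$ on $\R^d$ and minimizes the population cross-entropy or Brier risk over a model class that contains $\eta$.
\end{assumption}

\begin{assumption}[Regular-simplex Gaussian classes]\label{ass:simplex}
There are $C\geq3$ equally likely classes, $d\geq C-1$, and $X\mid Y=k\sim\mathcal N(c+\nu_k,\sigma^2I_d)$ with $c\in\R^d$ and $\sigma>0$. For some $\rho>0$,
\[
  \sum_k\nu_k=0,\qquad \norm{\nu_k}_2^2=\rho^2,\qquad
  \nu_k^\top\nu_l=-\frac{\rho^2}{C-1}\quad(k\neq l).
\]
\end{assumption}

Any two means are at distance $d_\mu\coloneqq\rho\sqrt{2C/(C-1)}$, and $n_{ij}\coloneqq(\nu_i-\nu_j)/d_\mu$ is the unit normal to the bisector of classes $i$ and $j$. If $V$ is the matrix with rows $\nu_k^\top$, the inner products above read
\begin{equation}\label{eq:gram}
  VV^\top=\frac{d_\mu^2}{2}\Bigl(I_C-\frac1C\mathbf 1\mathbf 1^\top\Bigr).
\end{equation}

\begin{lemma}[Reduction to the softmax Jacobian]\label{lem:reduction}
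Under Assumptions~\ref{ass:learning} and~\ref{ass:simplex}, for every $x\in\R^d$,
\[
  p_{\theta^\star}(x)=\eta(x)=\softmax\Bigl(\frac{V(x-c)}{\sigma^2}\Bigr),
  \qquad
  \Lambda_p(x)=\frac{d_\mu}{\sqrt2\,\sigma^2}\,\eig_{\max}\bigl(G(\eta(x))\bigr).
\]
\end{lemma}

This preliminary step is due to~\cite[Lemma~2.3 and Proposition~3.3]{PNP} and is common to both proofs. Appendix~\ref{app:reduction} gives the argument in full.

\section{Input-to-probability FTMLE}\label{sec:probability}

\subsection{The multiclass criterion}\label{sec:criterion}

By Lemma~\ref{lem:reduction}, the FTMLE is a strictly increasing function of the top eigenvalue of $G(\eta(x))$. The following classical fact~\cite{Golub,BNS,Watson} locates that eigenvalue.

\begin{lemma}[Secular equation]\label{lem:secular}
Let $p$ be a probability vector with positive entries whose two largest entries satisfy $p_{(1)}>p_{(2)}$. Then $\gamma=\eig_{\max}(G(p))$ satisfies
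\[
  p_{(2)}<\gamma<p_{(1)},
  \qquad
  \sum_k\frac{p_k}{p_k-\gamma}=0 .
\]
\end{lemma}

Both relations survive when $p$ and $\gamma$ are multiplied by the same positive number. We may therefore work with unnormalized softmax weights.

\begin{theorem}[Multiclass ridge criterion]\label{thm:main}
Under Assumptions~\ref{ass:learning} and~\ref{ass:simplex}, let $x_0$ lie on the smooth active facet between classes $i\neq j$, meaning that
\[
  \eta_i(x_0)=\eta_j(x_0)=a,
  \qquad
  b_m\coloneqq\eta_m(x_0)<a\quad(m\notin\{i,j\}).
\]
Here and below, $m$ ranges over the classes other than $i$ and $j$. Put
\[
  b\coloneqq\sum_m b_m=1-2a,\qquad
  S(z)\coloneqq\sum_m\frac{b_m}{z-b_m},
\]
and, for $t=d_\mu s/(2\sigma^2)$, put $\gamma(t)\coloneqq\eig_{\max}\bigl(G(\eta(x_0+sn_{ij}))\bigr)$. Then
\begin{equation}\label{eq:expansion}
  \gamma(t)=a+\frac a2\,\psi\,t^2+O(t^4),
\end{equation}
where
\begin{equation}\label{eq:psi}
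  \psi=\psi_{ij}(x_0)\coloneqq1-6a+\sum_m\frac{b_m(b+2b_m)}{a-b_m}=S(a)-1-2a .
\end{equation}
The point $x_0$ is a strict normal maximum of $\lambda_p$ when $\psi<0$ and a strict normal minimum when $\psi>0$. When $\psi=0$,
\begin{equation}\label{eq:quartic}
  \gamma(t)=a-\frac{a^3}{2}\sum_m b_m\Bigl(\frac{1}{(a-b_m)^2}-1\Bigr)\,t^4+O(t^6).
\end{equation}
The coefficient of $t^4$ is negative, so $x_0$ is again a strict normal maximum.
\end{theorem}

The expansion~\eqref{eq:expansion} and the two strict cases are Theorem~3.6 of~\cite{PNP}. For $\psi=0$, that theorem leaves the outcome to the first nonvanishing term of higher order. Equation~\eqref{eq:quartic} identifies this term and its sign.

\begin{remark}[Why the proof is short]
Along the normal, the class weights are $ae^t$, $ae^{-t}$, and the constants $b_m$. Let $z$ be $\gamma(t)$ multiplied by the total weight. Because $ae^t\cdot ae^{-t}=a^2$, the secular equation becomes
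\begin{equation}\label{eq:key}
  z^2-a^2=\bigl(S(z)-1\bigr)\,(ae^t-z)(z-ae^{-t}).
\end{equation}
The last two factors have product $a^2t^2+O(t^4)$, so the displacement of $z$ can be read off directly. This accounts for the part $S(a)-1$ of $\psi$. Dividing by the total weight contributes the remaining $-2a$.
\end{remark}

The proofs for this subsection are in Appendix~\ref{app:main}.

\subsection{Global maxima and the three-class transition}\label{sec:consequences}

Identity~\eqref{eq:key} is exact, so it remains informative far from the boundary.

\begin{proposition}[Global normal maximum]\label{prop:global}
In the setting of Theorem~\ref{thm:main}, the inequality $\lambda_p(x_0+sn_{ij})<\lambda_p(x_0)$ holds for all real $s\neq0$ if and only if $\psi\leq0$.
\end{proposition}

The transition found in~\cite[Corollary~3.8]{PNP} is now a special case of the theorem, including its critical point.

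\begin{corollary}[Three classes]\label{cor:three}
Let $C=3$, so that $1/3<a<1/2$, and let $\ac\coloneqq(\sqrt{57}-3)/12$. Then $x_0$ is a strict normal minimum if $a<\ac$ and a strict normal maximum if $a\geq\ac$. At $a=\ac$ the maximum is of fourth order.
\end{corollary}

The proofs for this subsection are in Appendix~\ref{app:consequences}.

\subsection{Closed-form confirmation}

\textbf{An exactly solvable slice.}
Take $C=3$ and $a=2/5$, the slice plotted in Figure~2d of~\cite{PNP}. Here $S(a)=1$. Since $S$ decreases to the right of its pole, the two sides of~\eqref{eq:key} have opposite signs unless $z=a$. Hence
\[
  \gamma(t)=\frac{2}{1+4\cosh t}=\frac25-\frac4{25}t^2+O(t^4),
\]
in agreement with~\eqref{eq:expansion} and $\psi=-4/5$.

\medskip\noindent
\textbf{The critical slice.}
For $C=3$ and $a=\ac$, we have $b/(a-b)=1+2a$, or equivalently $6a^2+3a-2=0$. The coefficient of $t^4$ in~\eqref{eq:quartic} is then
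\[
  -\frac{4a^4}{1-2a}=\frac{5a-6}{12}=\frac{5\sqrt{57}-87}{144}.
\]
This is the value obtained in~\cite[Appendix~C]{PNP} by expanding the larger root of a quadratic.

\section{Conclusions}\label{sec:conclusions}

Whether a smooth facet of the simplex model is an FTMLE ridge or valley is decided by one scalar identity. Theorem~\ref{thm:main} recovers the criterion of~\cite{PNP}, with the same hypotheses and remainder, without expanding a matrix or solving a linear system. Together with Proposition~\ref{prop:global}, it leaves exactly two alternatives. If $\sum_m b_m/(a-b_m)>1+2a$, the boundary point is a strict normal minimum. Otherwise it is the unique maximizer of the FTMLE on its entire normal line.

\begin{thebibliography}{10}

\bibitem{BN}
L.~Bonnasse-Gahot and J.-P.~Nadal.
Category learning in deep neural networks: Information content and geometry of internal representations.
arXiv:2510.19021, 2025.

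\bibitem{BNS}
J.~R.~Bunch, C.~P.~Nielsen, and D.~C.~Sorensen.
Rank-one modification of the symmetric eigenproblem.
\emph{Numerische Mathematik}, 31:31--48, 1978.

\bibitem{Golub}
G.~H.~Golub.
Some modified matrix eigenvalue problems.
\emph{SIAM Review}, 15(2):318--334, 1973.

\bibitem{Cell}
\emph{Hierarchical cell identities emerge from animal gene regulatory mechanisms}.
Preprint, arXiv:2412.11336, 2024.

\bibitem{PNP}
S.~Panahi, A.~Nazerian, and A.~Pezeshki.
Dynamics to decision: A mathematical theory of Lyapunov spectra and decision boundaries in deep classifiers.
arXiv:2609.39190, 2026.

\bibitem{Storm}
L.~Storm, H.~Linander, J.~Bec, K.~Gustavsson, and B.~Mehlig.
Finite-time Lyapunov exponents of deep neural networks.
\emph{Physical Review Letters}, 132:057301, 2024. arXiv:2306.12548.

\bibitem{Watson}
G.~S.~Watson.
Spectral decomposition of the covariance matrix of a multinomial.
\emph{Journal of the Royal Statistical Society, Series B}, 58(1):289--291, 1996.

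\bibitem{WN}
C.~S.~Withers and S.~Nadarajah.
The spectral decomposition and inverse of multinomial and negative multinomial covariances.
\emph{Brazilian Journal of Probability and Statistics}, 28(3):376--380, 2014.

\bibitem{WK}
T.~W\"ohrer and C.~Kuehn.
Tracking finite-time Lyapunov exponents to robustify neural ODEs.
arXiv:2602.09613, 2026.

\bibitem{Yudin}
N.~Yudin, S.~Kudriashov, A.~Gaponov, and M.~Rakhuba.
Pay attention to attention distribution: A new local Lipschitz bound for transformers.
arXiv:2507.07814, 2025.

\end{thebibliography}

\appendix

\section{Proof of the statistical reduction}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The priors are equal, as are the norms $\norm{\nu_k}_2$, so Bayes' rule gives $\eta_k(x)\propto\exp(\nu_k^\top(x-c)/\sigma^2)$. The risk of a map $p$ exceeds that of $\eta$ by $\E\,D_{\mathrm{KL}}(\eta(X)\,\|\,p(X))$ for cross-entropy and by $\E\norm{p(X)-\eta(X)}_2^2$ for Brier loss. Optimality thus forces $p_{\theta^\star}(X)=\eta(X)$ almost surely. Both maps are continuous and $X$ has a positive density, so they agree everywhere.

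With $G=G(\eta(x))$, the chain rule gives $D\eta=\sigma^{-2}GV$. By~\eqref{eq:gram} and $G\mathbf 1=0$,
\[
  D\eta\,(D\eta)^\top=\frac{d_\mu^2}{2\sigma^4}\,G^2 .
\]
Since $G$ is positive semidefinite, the formula for $\Lambda_p$ follows.
\end{proof}

\section{Proofs for the multiclass criterion}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:secular}]
On the interval $(p_{(2)},p_{(1)})$, the continuous function $\gamma\mapsto\sum_kp_k/(p_k-\gamma)$ runs from $-\infty$ to $+\infty$. Let $\gamma$ be a zero, and put $v_k=p_k/(p_k-\gamma)$. Then $p_kv_k-p_k=\gamma v_k$. Summing over $k$ gives $p^\top v=1$, and so these equations say that $G(p)v=\gamma v$.

Suppose $G(p)$ had a larger eigenvalue. An eigenvector for it would span, together with $v$, a plane on which $y^\top G(p)y\geq\gamma\norm{y}_2^2$. This plane contains some $y\neq0$ that vanishes at the position of the largest entry of $p$. For that vector,
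\[
  y^\top G(p)y\leq\sum_kp_ky_k^2\leq p_{(2)}\norm{y}_2^2<\gamma\norm{y}_2^2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $b+2b_m=1-2(a-b_m)$, the sum in~\eqref{eq:psi} equals $S(a)-2b$. Hence the two expressions for $\psi$ agree.

\medskip\noindent
\emph{The identity.}
By~\eqref{eq:gram}, $Vn_{ij}=\frac{d_\mu}{2}(e_i-e_j)$. Lemma~\ref{lem:reduction} then shows that $\eta(x_0+sn_{ij})$ is proportional to the vector with entries $ae^t$, $ae^{-t}$, and $b_m$. These entries sum to $1+\eps$, where
\[
  \eps\coloneqq2a(\cosh t-1)=at^2+O(t^4).
\]
Put $z\coloneqq(1+\eps)\gamma(t)$ and
\[
  P\coloneqq(ae^t-z)(z-ae^{-t})=\eps z-(z-a)^2 .
\]
For $t\neq0$, Lemma~\ref{lem:secular} gives $ae^{-|t|}<z<ae^{|t|}$, $z>\max_mb_m$, and
\[
  S(z)=\frac{ae^t}{ae^t-z}+\frac{ae^{-t}}{ae^{-t}-z}=1+\frac{z^2-a^2}{P}.
\]
This is~\eqref{eq:key}. We record it together with the evident bounds on $P$:
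\begin{equation}\label{eq:keyP}
  z^2-a^2=\bigl(S(z)-1\bigr)P,\qquad 0<P\leq\eps z .
\end{equation}

\medskip\noindent
\emph{The expansion.}
Let $t\to0$. The bounds on $z$ give $z\to a$, so $\gamma(0)=a$ by continuity of the matrix norm. Since $S$ is smooth near $a$, \eqref{eq:keyP} gives $z-a=O(\eps)$. Therefore $P=a\eps+O(\eps^2)$ and $S(z)=S(a)+O(\eps)$, and substituting these in~\eqref{eq:keyP} yields
\begin{equation}\label{eq:z}
  z=a+\tfrac12\bigl(S(a)-1\bigr)\eps+O(\eps^2).
\end{equation}
Dividing by $1+\eps$ gives $\gamma(t)=a+\frac12\psi\eps+O(\eps^2)$, which is~\eqref{eq:expansion}. As $\lambda_p$ is a strictly increasing function of $\gamma$, the cases $\psi<0$ and $\psi>0$ follow.

\medskip\noindent
\emph{The degenerate case.}
For any value of $\psi$, the relation $\eps z=P+(z-a)^2$ and~\eqref{eq:keyP} give
\begin{align}
  2z(1+\eps)\bigl(\gamma(t)-a\bigr)
  &=(z^2-a^2)+(z-a)^2-2a\eps z\notag\\
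  &=\bigl(\psi+S(z)-S(a)\bigr)P+b\,(z-a)^2 .\label{eq:exact}
\end{align}
If $\psi=0$, then~\eqref{eq:z} reads $z-a=a\eps+O(\eps^2)$, and the right side of~\eqref{eq:exact} is $(S'(a)+b)a^2\eps^2+O(\eps^3)$. Dividing by $2z(1+\eps)=2a+O(\eps)$, we obtain
\[
  \gamma(t)=a+\frac{a^3}{2}\bigl(S'(a)+b\bigr)t^4+O(t^6).
\]
This is~\eqref{eq:quartic}, because $S'(a)=-\sum_mb_m/(a-b_m)^2$. Every summand in~\eqref{eq:quartic} is positive, since $b_m>0$ and $0<a-b_m<1$, and there is at least one because $C\geq3$.
\end{proof}

\section{Proofs for the global and three-class results}\label{app:consequences}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
If $\psi>0$, the inequality fails for small $s$ by Theorem~\ref{thm:main}. Now let $\psi\leq0$, and suppose that $\gamma(t)\geq a$ for some $t\neq0$. In the notation of Appendix~\ref{app:main}, we then have $z>a$, so $S(z)-1<S(a)-1\leq2a<1$. Equation~\eqref{eq:keyP} gives $P>z^2-a^2>z(z-a)$. Moreover,
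\[
  S(a)-S(z)=(z-a)\sum_m\frac{b_m}{(a-b_m)(z-b_m)}>\frac{b\,(z-a)}{z}.
\]
Multiplying these two inequalities gives $(S(a)-S(z))P>b(z-a)^2$. The right side of~\eqref{eq:exact} is therefore negative, which contradicts $\gamma(t)\geq a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
With one remaining class, $S(a)=(1-2a)/(3a-1)$, so~\eqref{eq:psi} gives $\psi=(2-3a-6a^2)/(3a-1)$. On $(1/3,1/2)$ the denominator is positive, and the numerator is decreasing with its zero at $\ac$. Theorem~\ref{thm:main} now gives all three cases.
\end{proof}

\end{document}
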